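# Hidden Dictionaries and the Approximation Threshold of Spectral Column Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for spectral-norm column subset selection lose a factor that grows with the number $n$ of columns. Their guarantees are measured against a singular value, leaving open whether the best subset is easier to approximate. This paper shows that it is not. When $r$ columns may compete with the best $k$, the optimal polynomial-time factor is $(1+o(1))\sqrt n/(\sqrt r-\sqrt k)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds for polynomially related $k$ and $n$, from $\omega(\sqrt k)$ extra columns up to polylogarithmic oversampling. With no extra columns, the factor $(1-\varepsilon)\sqrt n$ is NP-hard. At that budget, no efficient estimate of the optimum improves on the worst-case factor of the singular value by a power of $n$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. The results also apply to Nyström landmark selection and to minimax label selection for kernel regression.

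## 1 Introduction

Column subset selection approximates a matrix by its projection onto a few of its own columns. For a kernel matrix, the same choice determines Nyström landmarks, or the labels from which a function is best recovered in the worst case. General guarantees in spectral norm compare the residual with the singular value $\sigma_{k+1}$ and grow with the number $n$ of columns. Some growth is necessary, but the examples showing this contain no good subset at all. The approximability problem asks how much better an efficient algorithm can do when a good subset exists.

Section 4 gives a general reduction. Many noisy columns create a dominant subspace that few of them cannot capture. A dictionary of very short columns spans that subspace cheaply when a constraint system is satisfiable.

Section 5 treats exactly $k$ columns. Approximation within $(1-\varepsilon)\sqrt n$ is NP-hard (Theorem 4). Moreover, $\sigma_{k+1}$ is an optimal efficient estimate of the best residual, up to an arbitrarily small power of $n$ (Theorem 5). This conclusion does not require knowing the worst-case accuracy of that estimate.

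Section 6 allows $r\ge k$ columns. For $n^\delta\le k\le n^{1-\delta}$ and $r\le k(\log n)^{1/\delta}$, Theorem 8 proves hardness of the factor
$$
(1-\varepsilon)\frac{\sqrt n}{\sqrt r-\sqrt k+C_\varepsilon}.
$$
A known deterministic algorithm attains $(\sqrt n+\sqrt r)/(\sqrt r-\sqrt k)$. The two bounds agree, including the leading constant, whenever $r-k=\omega(\sqrt k)$. Section 7 states the kernel consequences and the ranges that remain open.

## 2 Related Work

Rank-revealing factorizations select $k$ columns with residual $O(\sqrt{k(n-k)})\,\sigma_{k+1}$ (Hong and Pan, 1992; Gu and Eisenstat, 1996). Goreinov, Tyrtyshnikov and Zamarashkin (1997) conjectured a submatrix bound under which the factor $\sqrt n$ would always be attainable. No result below assumes their conjecture. Boutsidis, Drineas and Magdon-Ismail (2014) obtained the oversampled guarantee by extending the barrier method of Batson, Spielman and Srivastava (2012). They also proved a lower bound of about $\sqrt{n/r}$ against $\sigma_{k+1}$. Later algorithms use interlacing polynomials (Cai, Xu and Xu, 2024) or column exchanges (Osinsky and Kozyrev, 2026).

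Boutsidis, Mahoney and Drineas (2009) studied the problem in both Frobenius and spectral norm and left its hardness open. In Frobenius norm, Çivril (2014) excluded an approximation scheme under the Unique Games Conjecture, and Shitov (2021) proved NP-completeness. Maximizing the smallest singular value of a submatrix is NP-hard and admits no approximation scheme (Çivril and Magdon-Ismail, 2009). Its analogue for grounded Laplacians is also NP-hard (Zhou et al., 2021). Inverting a regularized Gram matrix transfers exact hardness to spectral selection. No growing inapproximability factor for the spectral problem appears to have been published.

Several ingredients are established. Noisy copies of one vector underlie the lower bounds of Deshpande and Vempala (2006) and Boutsidis et al. (2014). Exact Cover and Label Cover have been encoded as sparse linear systems by Natarajan (1995) and Arora et al. (1997). Decoding short label lists by random choice goes back to Lund and Yannakakis (1994), and the bidiagonal Gaussian model appears in Silverstein (1985). The additions here are a dictionary that spans $d$ directions with only slightly more than $d$ columns, and a frame that keeps the sharp lower bound after the dictionary has supplied some of those directions.

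Minimax recovery on ellipsoids is classical (Micchelli and Rivlin, 1977). Song (2026) writes its radius as a spectral column-selection objective. Corollary 10 uses that identification.

## 3 Problem Setup and Known Guarantees

Let $A$ be a rational matrix with $n$ columns, and let $1\le k<n$. Unmarked norms are Euclidean or spectral, and $\sigma_{\min}(M)=\min_{\|x\|=1}\|Mx\|$. A set subscript selects columns, except for the tall matrices $U,V,G$, where it selects rows. For $S\subseteq[n]$, put
$$
\mathcal E(S)=\|(I-A_SA_S^\dagger)A\|,\qquad 
\operatorname{opt}_k=\min_{|S|\le k}\mathcal E(S).
$$
Orthogonal projection gives two equivalent forms:
$$
\mathcal E(S)=\min_W\|A-A_SW\|
=\max\{\|A^\top z\|:\ \|z\|\le1,\ A_S^\top z=0\}. \tag{1}
$$

### 3.1 What an Algorithm Must Return

A *selector* with budget $r\ge k$ and factor $\alpha$ returns a set with $|S|\le r$ and $\mathcal E(S)\le\alpha\operatorname{opt}_k$. An *estimator* with factor $\alpha$ returns a number $v$ with $v\le\operatorname{opt}_k\le\alpha v$.

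Residuals can be evaluated to any prescribed accuracy in polynomial time. A selector therefore distinguishes $\operatorname{opt}_k\le1$ from $\operatorname{opt}_r>\alpha$. An estimator does the same for $r=k$. All hardness results below concern these gap problems.

### 3.2 Singular-Value Baselines

**Lemma 1 (Classical residual bounds).** *Let $U\in\mathbb R^{n\times k}$ contain $k$ leading right singular vectors of $A$. Then $\sigma_{k+1}\le\operatorname{opt}_k$, and every $S$ satisfies $\sigma_{\min}(U_S)\,\mathcal E(S)\le\sigma_{k+1}$.*

*Proof.* The first bound holds because $A_SW$ has rank at most $|S|$. For $z$ feasible in (1), the vector $f=A^\top z$ vanishes on $S$. Hence
$$
\|U^\top f\|^2\le\|U_{[n]\setminus S}\|^2\|f\|^2=(1-\sigma_{\min}(U_S)^2)\|f\|^2 .
$$
It follows that $\sigma_{\min}(U_S)\|f\|\le\|(I-UU^\top)f\|\le\sigma_{k+1}$. ∎

Define
$$
T(n)=\max_{1\le k<n}\ \max_{\substack{U\in\mathbb R^{n\times k}\\U^\top U=I}}\ \min_{|S|=k}\frac1{\sigma_{\min}(U_S)} .
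$$
Lemma 1 gives
$$
\sigma_{k+1}\le\operatorname{opt}_k\le T(n)\,\sigma_{k+1}. \tag{2}
$$
A constant unit vector shows $T(n)\ge\sqrt n$. A maximum-volume submatrix has $1/\sigma_{\min}(U_S)\le\sqrt{1+k(n-k)}$, so $T(n)\le n$ (Goreinov et al., 1997). Their conjecture is that $T(n)=\sqrt n$.

**Proposition 2 (Boutsidis, Drineas and Magdon-Ismail, 2014).** *For $k<r\le n$, a deterministic polynomial-time algorithm, given $U$, finds a set with $|S|\le r$ and*
$$
\mathcal E(S)\le\frac{\sqrt n+\sqrt r}{\sqrt r-\sqrt k}\,\sigma_{k+1}.
$$

*Proof.* Apply their dual-set sparsification lemma to the rows $u_i$ of $U$ and the standard basis of $\mathbb R^n$. It computes weights $0\le s_i\le(1+\sqrt{n/r})^2$, at most $r$ of them nonzero, with $\sum_is_iu_iu_i^\top\succeq(1-\sqrt{k/r})^2I$. Apply Lemma 1 to their support. ∎

Computing $U$ to finite precision changes the factor by $1+o(1)$. When $\sigma_{k+1}=0$, Gaussian elimination finds an exact solution.

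## 4 Noisy Frames, Hidden Dictionaries, and the Reduction

This section converts a question about exact spans into a gap in spectral error.

A *frame* is a rational matrix $V$ of size $N\times d$. A *dictionary* is an integer matrix with $p\ge1$ columns and three row blocks $X,Z,\Xi$. The block $X$ has $d$ rows, called signal coordinates. The block $Z$ has $h\ge0$ rows, and every standard basis vector of $\mathbb R^h$ must occur among its columns. Write $Y$ for $Z$ stacked above $\Xi$.

Let $H\ge1$ be an integer bounding the Frobenius norm of the dictionary. Put $n=N+p$ and
$$
A=\begin{pmatrix}RV^\top&\eta X\\0&RZ\\0&\eta\Xi\\I_N&0\end{pmatrix},
\qquad \eta=\frac1{2pH},\quad B=H^p,\quad R=2nB. \tag{3}
$$
The bit length of $A$ is polynomial in those of the frame and dictionary.

A column set $S$ splits into frame indices $I\subseteq[N]$ and dictionary indices $J\subseteq[p]$. The signal directions supplied exactly by $J$ form the subspace
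$$
Q_J=\{X_J\xi:\ Y_J\xi=0\}\subseteq\mathbb R^d,\qquad 
\dim Q_J\le|J|-\operatorname{rank}Y_J. \tag{4}
$$

**Lemma 3 (From spans to residuals).** *The matrix (3) has the following properties.*

1. *If $Q_J=\mathbb R^d$ and every column of $Z$ equals a column of $Z_J$, then $\mathcal E(S)\le1$.*
2. *Every unit vector $x\perp Q_J$ satisfies*
$$
1+\mathcal E(S)^2\ge\frac{\|Vx\|^2}{\|V_Ix\|^2+n^{-2}}. \tag{5}
$$
3. *If $|S|-\operatorname{rank}Y_J<d$, then $1+\mathcal E(S)^2\ge n^2\sigma_{\min}(V)^2$.*
4. *If $\operatorname{rank}Z_J<h$, then $\mathcal E(S)\ge n$.*

*Proof.* For part 1, the selected columns span every vector supported in the first row block. From each dictionary column, subtract a selected dictionary column with the same $Z$ part. Then clear the first row block of all columns. What remains consists of $I_N$ and $\eta(\Xi-\Xi P)$, in disjoint rows and columns, where $P$ is a zero-one matrix with a single one in each column. The second block has norm at most $\eta H(1+\sqrt p)\le1$. Now use the first form in (1).

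For part 2, $X_J^\top x$ is orthogonal to $\ker Y_J$. Thus the equation
$$
X_J^\top x+Y_J^\top y=0 \tag{6}
$$
has a solution. If $Y_J\ne0$, the product of its nonzero squared singular values is a positive integer, by Cauchy–Binet. There are at most $p$ such singular values, and each is at most $H$. The smallest is therefore at least $H^{1-p}$, and the minimum-norm solution has $\|y\|\le B$. If $Y_J=0$, take $y=0$.

Split $y=(y_Z,y_\Xi)$. Put $w_i=-R(Vx)_i$ for $i\in I$ and $w_i=0$ otherwise. The vector
$$
z=(x,\ \eta y_Z/R,\ y_\Xi,\ w)
$$
is orthogonal to all selected columns. It satisfies
$$
\|z\|^2\le1+B^2+R^2\|V_Ix\|^2\le R^2(n^{-2}+\|V_Ix\|^2).
$$
The unselected frame columns give $\|A^\top z\|^2\ge R^2(\|Vx\|^2-\|V_Ix\|^2)$. The second form in (1) proves (5).

For part 3, (4) gives $\dim Q_J+|I|<d$. Some unit $x\perp Q_J$ then has $V_Ix=0$, and (5) applies.

For part 4, choose a unit vector $\zeta$ with $Z_J^\top\zeta=0$, and put $z=(0,\zeta,0,0)$. Since $Z$ contains the standard basis, $\|A^\top z\|\ge R\ge n$. ∎

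*Roles of the blocks.* The block $Z$ forces $h$ columns to be spent on the dictionary. The block $\Xi$ has negligible effect on the spectrum, but it controls which dictionary columns combine into pure signal. The proof uses $B$ only as a bound, at least one, on a solution of (6).

## 5 Hardness at the Exact Budget

### 5.1 A Square-Root Gap

**Theorem 4 (Exact-budget hardness).** *Fix an integer $\nu\ge2$. On instances with $n=k^\nu$, it is NP-hard to distinguish*
$$
\operatorname{opt}_k\le1\qquad\text{from}\qquad\operatorname{opt}_k\ge\sqrt{n-2k-1}.
$$
*In particular, selection and estimation within $(1-\varepsilon)\sqrt n$ are NP-hard for every fixed $\varepsilon\in(0,1)$. This remains true for entries with polynomially bounded numerators and denominators.*

*Proof.* Exact Cover asks whether a zero-one matrix $M$ with $h$ columns admits $\omega\in\{0,1\}^h$ with $M\omega=\mathbf1$. It is NP-complete (Karp, 1972), and $h$ may be assumed large. Put $d=1$ and $k=h+1$. Written in blocks $(X;Z;\Xi)$, the dictionary columns are
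$$
(0;e_u;0),\quad(0;e_u;Me_u)\quad(u\in[h]),\qquad q=(1;\mathbf1;\mathbf1).
$$
Take $V=\mathbf1_N$ with $N=n-2k+1$.

If $M\omega=\mathbf1$, select $q$ and the $h$ columns $(0;e_u;\omega_uMe_u)$. Subtracting their sum from $q$ leaves $(1;0;0)$. Lemma 3(1) gives $\operatorname{opt}_k\le1$.

Suppose there is no exact cover, and let $|S|\le k$. By Lemma 3(4), assume $|J|\ge h$, so that $|I|\le1$. Equation (6) with $x=1$ has a solution in each of three cases.

- If $q$ is not selected, take $y=0$.
- If $q$ is selected and $J$ misses both columns of some pair $u$, take $y_Z=-e_u$ and $y_\Xi=0$.
- Otherwise $J$ consists of $q$ and one column from each pair, and so encodes some $\omega$. Choose $i$ with $(M\omega)_i\ne1$ and take
$$
y_Z=-\frac{(\omega_uM_{iu})_{u\in[h]}}{(M\omega)_i-1},\qquad y_\Xi=\frac{e_i}{(M\omega)_i-1}.
$$

Solvability of (6) implies $x\perp Q_J$. Hence (5) gives $1+\mathcal E(S)^2\ge N/(1+n^{-2})\ge N-1$, which is the stated bound.

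Each displayed solution has $\|y\|\le\sqrt{h+1}\le n$. Thus $B=n$ can be used in (3), which proves the last assertion. ∎

### 5.2 Optimality of the Singular-Value Estimate

If $T(n)=\sqrt n$, then Theorem 4 matches (2), including its constant. If $T(n)$ is polynomially larger, the hardness grows with it.

**Theorem 5 (The estimation threshold).** *Fix $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time estimator or exact-budget selector has factor $n^{-\varepsilon}T(n)$ for all large $n$ and all $k$.*

*Proof.* Take a 3SAT formula with $m$ clauses and $h\le3m$ variables. Put $\mu=10m$, and fix an integer $\kappa\ge\max\{2,3/\varepsilon\}$. Since
$$
\prod_{j=\kappa}^{2\kappa-1}\frac{T(\mu^{j+1})}{T(\mu^j)}\le T(\mu^{2\kappa})\le\mu^{2\kappa},
$$
one of these ratios is at most $\mu^2$. For that $j$, put $N_0=\mu^j$, $n=\mu N_0$, and $t=T(N_0)$. Then $10\le t\le n$ and $t\ge T(n)/\mu^2$.

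Let $U\in\mathbb R^{N_0\times b}$ attain $T(N_0)$. Choose a rational $V_0$ of polynomial bit length with $\|V_0-U\|\le1/n$. Then $\sigma_{\min}(V_0)\ge1/2$. For any set of at most $b$ rows, some unit vector has image of norm at most $2/t$ on those rows. The pair $(j,V_0)$ depends only on $m$ and serves as advice.

Assign $b$ signal coordinates to each clause, so that $d=mb$, and put $k=d+h$. For each literal $\lambda$ of a variable $u$, include the blank column $(0;e_u;e_\lambda)$. For each clause $c$ containing $\lambda$ and each $i\in[b]$, include $(e_{c,i};e_u;e_\lambda)$. There are $p\le2h+3mb\le9mN_0$ dictionary columns. Let $V$ be block diagonal with one copy of $V_0$ for each clause, padded with zero rows until $N+p=n$.

Given a satisfying assignment, select the blank columns of its true literals. For each clause, also select the $b$ columns of one true literal in that clause. Lemma 3(1) gives $\operatorname{opt}_k\le1$.

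Now suppose the formula is unsatisfiable, and let $|S|\le k$. It suffices to show
$$
1+\mathcal E(S)^2\ge t^2/20. \tag{7}
$$
The rank of $Y_J$ is the number of literals occurring in $J$. If some variable does not occur, Lemma 3(4) gives (7). If more than $h$ literals occur, Lemma 3(3) gives (7).

Otherwise the occurring literals form an assignment, which falsifies some clause $c$. No selected dictionary column has a signal coordinate in block $c$, so $Q_J$ vanishes on that block. Also $\dim Q_J+|I|\le d$, by (4).

If $I$ has at most $b$ rows in block $c$, choose a unit $x$ in that block with $\|V_Ix\|\le2/t$. If it has more, then $Q_J$ and the other selected rows impose fewer than $d-b$ constraints on the other blocks. In that case, choose a unit $x\perp Q_J$ on those blocks with $V_Ix=0$. In both cases the right side of (5) is at least $(1/4)/(5/t^2)$, proving (7).

Since $t\ge10$, (7) yields
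$$
\operatorname{opt}_k\ge t/5>T(n)/\mu^3\ge n^{-\varepsilon}T(n).
$$
An algorithm with the stated factor would therefore decide 3SAT with polynomial advice. ∎

## 6 Oversampling and the Sharp Threshold

Extra columns require stronger versions of both components. The frame must remain difficult after some signal coordinates are revealed. The dictionary must reveal few coordinates on unsatisfiable instances, even at the larger budget.

### 6.1 An Upper Tail for the Smallest Singular Value

The union bound below runs over exponentially many submatrices. It needs a tail whose exponent grows with the dimension, even for deviations of constant size.

**Lemma 6 (Gaussian upper tail).** *Let $G$ be an $a\times b$ standard Gaussian matrix with $a\ge b$. For every integer $\ell$ with $\sqrt{3b}\le\ell<b$ and every $u\ge0$,*
$$
\Pr\left\{\sigma_{\min}(G)>\frac{\sqrt a-\sqrt b}{\sqrt{1-\ell/b}}+5+u\right\}\le e^{-\ell u^2/12}.
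$$

*Proof.* The singular values of $G$ are distributed as those of a $b\times b$ upper bidiagonal matrix $D$ with independent entries $D_{ii}\sim\chi_{a-i+1}$ and $D_{i,i+1}\sim\chi_{b-i}$ (Silverstein, 1985; Dumitriu and Edelman, 2002). Write
$$
D_{ii}=\sqrt{a-i+1}+\alpha_i,\qquad D_{i,i+1}=\sqrt{b-i}+\beta_i .
$$
Since $(\chi_j-\sqrt j)^2\le(\chi_j^2-j)^2/j$, each $\alpha_i$ and $\beta_i$ has second moment at most two.

Put $\phi_i=\max\{\ell+1-i,0\}/\kappa$, where $\kappa^2=\sum_{j\le\ell}j^2\ge\ell^3/3$. Then $x_i=(-1)^i\phi_i$ defines a unit vector. The entries of $Dx$ vanish beyond index $\ell$. For $i\le\ell$, they equal, up to sign,
$$
(\sqrt{a-i+1}-\sqrt{b-i})\,\phi_i+\frac{\sqrt{b-i}}{\kappa}+\alpha_i\phi_i-\beta_i\phi_{i+1}.
$$
The coefficient in the first term is nonnegative and at most
$$
1+\frac{a-b}{\sqrt{a-i}+\sqrt{b-i}}\le1+\frac{\sqrt a-\sqrt b}{\sqrt{1-\ell/b}}.
$$
The vector of second terms has norm at most $\sqrt{b\ell}/\kappa\le1$. Each of the two random vectors has expected norm at most $\sqrt2$. Therefore
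$$
\mathbb E\|Dx\|\le\frac{\sqrt a-\sqrt b}{\sqrt{1-\ell/b}}+5.
$$

Represent the chi variables as norms of independent Gaussian vectors. As a function of those vectors, $\|Dx\|$ has Lipschitz constant at most $\sqrt2\,\phi_1\le\sqrt{6/\ell}$. Gaussian concentration and $\sigma_{\min}(D)\le\|Dx\|$ complete the proof. ∎

### 6.2 A Frame That Tolerates Revealed Coordinates

**Proposition 7 (A robust hard frame).** *For each $\gamma\in(0,1/4]$ there is a constant $C_\gamma$ with the following property. Suppose $r\ge d$, $N\ge C_\gamma d$, and $d\ge C_\gamma\log N$. In randomized polynomial time one can construct a rational $N\times d$ matrix $V$ that, with probability at least $9/10$, satisfies both statements below.*

1. *$\sigma_{\min}(V)\ge(1-3\gamma)\sqrt N$.*
2. *For all $F\subseteq[d]$ and $I\subseteq[N]$ with $|F|\le\gamma d$ and $|F|+|I|\le r$, some unit vector $x$ vanishes on $F$ and has*
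$$
\|V_Ix\|\le\frac{\sqrt r-\sqrt d}{1-3\gamma}+C_\gamma .
$$

*Proof.* Put $N_0=\lceil d/\gamma^2\rceil$ if $r\le(1+\gamma)d$, and $N_0=N$ otherwise. Draw an $N_0\times d$ standard Gaussian matrix $G$. Repeat each row $\lfloor N/N_0\rfloor$ times, and pad with zero rows to obtain $\widetilde V\in\mathbb R^{N\times d}$. Let $V$ approximate its entries to accuracy $1/N$, so that $\|V-\widetilde V\|\le1$. This can be sampled with polynomially many random bits, up to negligible failure probability.

The standard lower-tail bound gives $\sigma_{\min}(G)\ge\sqrt{N_0}-2\sqrt d$ except with probability $e^{-d/2}$ (Davidson and Szarek, 2001, Theorem II.13). On this event,
$$
\sigma_{\min}(V)\ge(1-2\gamma)\sqrt{N_0\lfloor N/N_0\rfloor}-1 .
$$
This proves part 1 for sufficiently large $C_\gamma$.

For part 2, let $I_1\subseteq[N_0]$ index the rows of $G$ that occur exactly once in $\widetilde V_I$. Let $I_2$ index those occurring at least twice. Then
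$$
|F|+|I_1|+2|I_2|\le r .
$$
If $|F|+|I_1|+|I_2|<d$, some unit $x$ vanishing on $F$ has $\widetilde V_Ix=0$. Otherwise $|I_2|\le r-d$. Rows are repeated only when $r\le(1+\gamma)d$, so it remains to consider triples $(F,I_1,I_2)$ with $|I_2|\le\gamma d$.

Fix such a triple, and put
$$
b=d-|F|-|I_2|,\qquad a=r-|F|-|I_2|.
$$
Condition on $G_{I_2}$. Choose a $b$-dimensional subspace of vectors that vanish on $F$ and lie in $\ker G_{I_2}$. In an orthonormal basis of this subspace, $G_{I_1}$ is standard Gaussian with at most $a$ rows. Appending independent rows until there are exactly $a$ can only increase its smallest singular value.

Since $b\ge(1-2\gamma)d$, $a\ge(1-2\gamma)r$, and $a-b=r-d$,
$$
\sqrt a-\sqrt b\le\frac{\sqrt r-\sqrt d}{\sqrt{1-2\gamma}} .
$$
Apply Lemma 6 with $\ell=\lfloor\gamma d\rfloor$, which satisfies $\sqrt{3b}\le\ell\le2\gamma b$ for large $d$. Except with probability $e^{-\ell u^2/12}$, the subspace contains a unit vector $x$ with
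$$
\|\widetilde V_Ix\|=\|G_{I_1}x\|\le\frac{\sqrt r-\sqrt d}{1-2\gamma}+5+u. \tag{8}
$$

Let $\mathcal N$ be the number of triples, and take $u^2=12\log(100\mathcal N)/\ell$. Then (8) holds for all triples with probability at least $99/100$.

If $r\le(1+\gamma)d$, then $\mathcal N\le2^d3^{N_0}$, so $u=O_\gamma(1)$. Otherwise $\mathcal N\le2^d(N+1)^r$, so $u^2=O_\gamma(r\log N/d)$. In that case $\sqrt r-\sqrt d=\Omega_\gamma(\sqrt r)$, and $u\le\gamma(\sqrt r-\sqrt d)$ for sufficiently large $C_\gamma$. Finally,
$$
\frac1{1-2\gamma}+\gamma\le\frac1{1-3\gamma},
$$
and rounding adds at most one to (8). ∎

### 6.3 From Label Cover to Every Column Set

A Label Cover instance is a bipartite multigraph with $m$ edges, a set of at most $m$ labels, and a map $\pi_e$ on labels for each edge $e=(v,v')$. A labeling satisfies $e$ when $\pi_e$ sends the label of $v$ to the label of $v'$. The value is the largest fraction of edges satisfied by one labeling.

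For every fixed $\alpha>0$, it is NP-hard to distinguish value one from value at most $(\log m)^{-\alpha}$ (Dinur and Steurer, 2014, building on Moshkovitz and Raz, 2010). The proof below requires no regularity of the graph.

**Theorem 8 (Hardness with extra columns).** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Fix $\delta\in(0,1/2)$. Let $k=k(n)$ and $r=r(n)$ be integers computable in time polynomial in $n$ such that, for large $n$,*
$$
n^\delta\le k\le n^{1-\delta},\qquad k\le r\le k(\log n)^{1/\delta}. \tag{9}
$$
*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes*
$$
\operatorname{opt}_k\le1\qquad\text{from}\qquad
\operatorname{opt}_r\ge(1-\varepsilon)\frac{\sqrt n}{\sqrt r-\sqrt k+C}.
$$

*Proof.* Replacing $r$ by $\max\{r,k+\lceil\sqrt k\rceil\}$ cannot increase $\operatorname{opt}_r$, and it increases $\sqrt r-\sqrt k$ by at most one. Hence assume $r-k\ge\sqrt k$. Fix a small $\gamma=\gamma(\varepsilon)$. All asymptotic statements refer to $m\to\infty$.

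*Parameters.* Take a Label Cover instance with $\alpha=3/\delta$ and no isolated vertices. Put
$$
n=m^{\lceil4/\delta\rceil},\qquad s=\min\{r-k,k\},\qquad
\rho=\left\lfloor\frac{\gamma s}{2m}\right\rfloor,\qquad g=2m\rho,\qquad d=k-g .
$$
Since $m\le k^{1/4}$ and $s\ge\sqrt k$, eventually $\gamma s/2\le g\le\gamma s$. Also $\sqrt k-\sqrt d\le g/\sqrt k$ and $\sqrt r-\sqrt k\ge s/(3\sqrt k)$. Therefore
$$
\sqrt r-\sqrt d\le(1+3\gamma)(\sqrt r-\sqrt k). \tag{10}
$$

*Dictionary.* Distribute the $d$ signal coordinates among the edges as evenly as possible. Each edge receives at most $2d/m$. The block $Z$ is empty. For each vertex $v$ and label $a$, the matrix $\Xi$ has a row block $(v,a)$ of height $\rho\deg(v)$.

Number the dictionary columns $1,\ldots,p$. Say that column $\theta$ *meets* a block of height $l$ if its entries there are $(1,\theta,\ldots,\theta^{l-1})^\top$. Its entries in all other blocks of $\Xi$ are zero. By the Vandermonde determinant, any $l$ or fewer columns meeting the block are linearly independent within it. Include two kinds of columns.

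- For each $(v,a)$, include $\rho\deg(v)$ blank columns. They have zero $X$ part and meet only block $(v,a)$.
- For each signal coordinate $j$, assigned to $e=(v,v')$, and each label $a$, include one column with $X$ part $e_j$. It meets the blocks $(v,a)$ and $(v',\pi_e(a))$.

There are $p\le m(g+d)=mk=o(n)$ columns, with entries of polynomial bit length. Take $N=n-p$, draw $V$ from Proposition 7, and form (3). The hypotheses of that proposition follow from (9).

*Value one.* Fix a satisfying labeling. Select the blank columns of the assigned labels. There are $\sum_v\rho\deg(v)=g$ of them, and they span their blocks. For each signal coordinate, select the column agreeing with the labeling. Its $\Xi$ part lies in those blocks, so $Q_J=\mathbb R^d$. This uses $g+d=k$ columns, and Lemma 3(1) gives $\operatorname{opt}_k\le1$.

*Small value.* Suppose that both conclusions of Proposition 7 hold, and let $|S|\le r$. If $\operatorname{rank}Y_J>r-d$, then Lemma 3(3) gives $1+\mathcal E(S)^2\ge n^2$, which suffices. Assume therefore that $\operatorname{rank}Y_J\le r-d$.

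Call $(v,a)$ *heavy* if more than $\rho\deg(v)$ selected columns meet its block. Let $\Lambda_v$ be the set of heavy labels at $v$. Each column meets at most one block on each side of the bipartition, and every heavy block has full row rank. Summing over the vertices of either side gives
$$
\sum_v\rho\deg(v)\,|\Lambda_v|\le\operatorname{rank}Y_J\le r-d .
$$
Thus each endpoint of a uniformly random edge has expected list size at most
$$
L=\frac{r-d}{\rho m}=2+\frac{2(r-k)}{g}=O_\gamma\big((\log n)^{1/\delta}\big).
$$

Call $e=(v,v')$ *covered* if $\pi_e(a)\in\Lambda_{v'}$ for some $a\in\Lambda_v$. By Markov's inequality, all but a $\gamma/4$ fraction of the edges have both lists of size at most $8L/\gamma$. Choose a label independently and uniformly from each nonempty list. A covered edge with two such short lists is then satisfied with probability at least $(\gamma/(8L))^2$. The fraction of covered edges is consequently at most
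$$
\frac\gamma4+\left(\frac{8L}{\gamma}\right)^2(\log m)^{-3/\delta}\le\frac\gamma2,
$$
because $\log n=O(\log m)$.

If $Y_J\xi=0$, Vandermonde independence forces $\xi$ to vanish on every column that meets a nonheavy block. Let $F$ consist of the signal coordinates that belong to covered edges and occur in a selected dictionary column. Then $Q_J$ is supported on $F$, and
$$
|F|\le\frac{\gamma m}{2}\cdot\frac{2d}{m}=\gamma d,\qquad |F|+|I|\le|J|+|I|\le r .
$$
Proposition 7 supplies a unit vector $x$ vanishing on $F$, so $x\perp Q_J$. Equations (5) and (10) give
$$
\sqrt{1+\mathcal E(S)^2}\ \ge\
\frac{(1-3\gamma)\sqrt N}{\frac{1+3\gamma}{1-3\gamma}(\sqrt r-\sqrt k)+C_\gamma+1}.
$$
Here $N=(1-o(1))n$, and the right side diverges because $r=o(n)$. For sufficiently small $\gamma$, this proves the stated bound with $C=C_\gamma+2$, including the initial change of $r$.

Instances of value one always map to the first case. Instances of small value map to the second with probability at least $9/10$. A distinguishing algorithm, after amplification, would therefore place NP in BPP. ∎

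**Corollary 9 (The approximation threshold).** *Suppose $k,r$ are as in Theorem 8 and $(r-k)/\sqrt k\to\infty$. A deterministic polynomial-time selector with budget $r$ has factor*
$$
(1+o(1))\frac{\sqrt n}{\sqrt r-\sqrt k}.
$$
*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time selector, deterministic or randomized, improves the leading constant.*

*Proof.* The upper bound follows from Proposition 2, $\sigma_{k+1}\le\operatorname{opt}_k$, and $r=o(n)$. The assumption gives $\sqrt r-\sqrt k\to\infty$, so the additive constant in Theorem 8 is negligible. ∎

*What the spectrum cannot see.* Deleting the first $d$ rows of the constructed matrix leaves a matrix of norm one. Hence $\sigma_{k+1}\le1$ in both cases of Theorem 8. The instances of small value also show, without a complexity assumption, that Proposition 2 is asymptotically sharp against $\sigma_{k+1}$ in the range of Corollary 9.

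## 7 Implications and Limitations

For a kernel matrix $K=A^\top A$, the Nyström error of a landmark set is $\|K-K_{:S}K_{SS}^\dagger K_{S:}\|$. The unit ball of the kernel's Hilbert space has response vectors $\{A^\top z:\|z\|\le1\}$ on the $n$ points. The recovery radius of $S$ is the smallest worst-case Euclidean error in predicting all responses from those in $S$, over all deterministic decoders.

**Corollary 10 (Landmarks and labels).** *With $K$ as input, Theorems 4, 5 and 8 and Corollary 9 hold for the recovery radius. They hold for the Nyström error with all factors squared. In particular, approximating the best $k$ landmarks within $(1-\varepsilon)n$ is NP-hard, and the threshold in Corollary 9 becomes $n/(\sqrt r-\sqrt k)^2$.*

*Proof.* The Nyström residual equals $A^\top(I-A_SA_S^\dagger)A$, whose norm is $\mathcal E(S)^2$.

The recovery radius equals $\mathcal E(S)$, as in Micchelli and Rivlin (1977) and Song (2026). Indeed, a minimizer $W$ in (1) gives a linear decoder with that error. A maximizer $z$ gives two responses $\pm A^\top z$ that both vanish on $S$, so no decoder does better.

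Each reduction can output $K=A^\top A$. The algorithm of Proposition 2 uses only the leading eigenvectors of $K$. ∎

*Lower certificates.* Theorem 4 also limits verification. Suppose every instance had a lower bound within $(1-\varepsilon)\sqrt n$ of $\operatorname{opt}_k$, with a proof checkable in polynomial time. Such proofs would certify the absence of an exact cover, giving $\mathrm{NP}=\mathrm{coNP}$. Uniformly tighter certificates must therefore rely on additional structure.

*Remaining ranges.* The threshold for finding a subset is not determined when $r-k=o(\sqrt k)$. There the hardness is $\Omega(\sqrt n)$, while the algorithms cited above give $O(\sqrt{kn}/(r-k+1))$. At $r=k$, Theorem 5 determines the complexity of estimation in terms of $T(n)$. It neither evaluates $T(n)$ nor supplies a selector attaining it. Budgets outside (9) are not covered by the sharp threshold.

The hard instances have columns of very different lengths, and Theorems 5 and 8 use entries of polynomial bit length rather than polynomial magnitude. The results leave room for better factors on normalized, well-conditioned, or graph-structured kernels.
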